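\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}[1]{{\mathbb P}\left[{#1}\right]}
\newcommand{\E}[1]{{\mathbb E}\left[{#1}\right]}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\odd}{odd}

\begin{document}
\title{Bundling Customers Who Choose Their Own Partners:\\
A Sharp Threshold at Three Quarters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mossel and Tamuz showed that a seller of digital goods can beat
Myerson's optimal prices by making joint offers to fixed pairs of
customers. We ask what happens when any two friends in a social network
may claim the same rebate, and the customers pair up so as to maximize
their total surplus. Valuations are independent, with densities bounded
above and below on an interval.

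We show that a small rebate beats Myerson's prices on every network
with an edge, provided that each of these prices sells with probability
less than $3/4$. The constant cannot be increased, even if the seller
may choose any prices and any rebate. The proof rests on a new
inequality: in every graph, if each vertex is kept independently with
probability $s$, then the expected size of a maximum matching, divided
by $s$, is nondecreasing for $s\le 3/4$.
\end{abstract}

\section{Introduction}

\subsection{Bundling fixed pairs}
Consider a seller with an unlimited supply of a good, and customers
with independent valuations who each want one copy. By Myerson's
theorem~\cite{myerson}, no truthful mechanism earns more than a
suitable posted price for each customer. Mossel and Tamuz~\cite{mt}
observed that the seller can do better if customers are {\em group
rational}, that is, if they manage to split the cost of any joint
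purchase that can benefit all of them. A pair of such customers acts
like one buyer of two goods. As in the work of McAfee, McMillan and
Whinston~\cite{mmw}, a small discount for buying both then raises the
profit.

In this argument each customer has exactly one possible partner. The
seller has either chosen the pairs or found them ready made.

\subsection{Bundling friends}
Actual offers tend to read ``bring a friend and save ten dollars''.
The seller does not name the pairs, and may not know who trusts whom.
We ask: {\em does bundling still beat Myerson's prices when customers
choose their own partners?}

There is reason for doubt. A rebate pays off when an eager customer
uses it to subsidize a hesitant one. It is wasted when two eager
customers claim it together, and eager customers prefer each other as
partners. Take three mutual friends, each of whom buys with probability
$q$ at the optimal price. A small rebate $r$ wins over a hesitant
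customer only if exactly one of the other two is eager. To first order
it brings in $6q^2(1-q)r$ in new sales and costs $(3q^2-2q^3)r$. The
difference, $q^2(3-4q)r$, is negative when $q>3/4$. One might expect
larger networks, in which customers have more ways to rearrange
themselves, to lower this threshold. We show that none does.

Mossel and Tamuz close their paper by asking for the optimal auction
when overlapping groups are offered different bundles. In our question
the seller cannot address particular groups, and we have not found it
in the literature. Work on group buying has studied discounts that
depend on the total number of buyers~\cite{aa,cz}, and stable cost
sharing under given discounts~\cite{ccf}.

\subsection{Matching a random set of customers}
We follow~\cite{mmw,mt} in perturbing the optimal prices; see also
Armstrong's elasticity criterion for bundle
discounts~\cite{armstrong}. On a network, the effect of the
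perturbation is the sum of the customers' marginal contributions to
their total surplus, minus that surplus. This is the budget deficit of
the Vickrey--Clarke--Groves mechanism in the market for partners. In
two-sided markets it is known to be nonnegative at every
profile~\cite{ss,dlmw}; see~\cite{yenmez} for recent work on such
deficits in bipartite networks. With odd cycles it can be negative, and
we have to determine the sign of its expectation.

This turns out to be a question about returns to scale. Let $m(s)$ be
the expected size of a maximum matching in a graph whose vertices are
kept independently with probability $s$. We need $m(s)/s$ to be
nondecreasing. The closest result that we know of for arbitrary graphs
is due to Blum, Caragiannis, Haghtalab, Procaccia, Procaccia and
Vaish~\cite[Lemma 2.3]{blum}. In a study of kidney exchange, they used
the Gallai--Edmonds decomposition to show that $m(s)/s\le m(1)$ for
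$s\le1/2$. This compares a sample with the whole graph, but does not
compare two nearby sampling rates.

\subsection{Results}
We keep the distributional assumptions of~\cite{mt}, and assume that
the customers pair up so as to maximize their total surplus. Our main
result is that if each of Myerson's prices sells with probability less
than $3/4$, then a small rebate strictly increases the expected profit
on every network with an edge. For identically distributed valuations
and bounded degrees, one rebate serves all networks, and it gains at
least a constant per edge. On bipartite networks a small rebate helps
whatever the sale probabilities are.

We also show that the threshold is sharp. There are distributions with
sale probability arbitrarily close to $3/4$ for which, among three
mutual friends, every offer with a positive rebate earns less than
Myerson's price.

In~\cite{mt}, enlarging the trusting groups lets the seller approach
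the full surplus. Enlarging each customer's choice of partners has a
very different effect. On a $d$-regular network with identically
distributed valuations, no common price and rebate gain more than
$O(1/\sqrt d)$ per customer.

The main result rests on the fact that $m(s)/s$ is nondecreasing on
$(0,3/4]$ for every graph, even with arbitrary real weights on the
vertices. Since $2m(1/2)\le m(1)$ is immediate, this implies the
inequality of~\cite{blum} quoted above.

\section{Model}
The customers are the vertices of a simple graph $G=([n],E)$, and
adjacent customers are called {\em friends}. The degree of $i$ is
$d_i$. For $S\subseteq[n]$, let $\nu(S)$ be the number of edges in a
maximum matching of the induced subgraph $G[S]$. We write $S+i$ and
$S-i$ for adding and removing an element, and $x^+=\max(x,0)$.

Customer $i$ wants one item, and has a valuation $V_i$ with CDF $F_i$.
The seller knows the distributions and produces at no cost.

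\subsection{Sales strategies}
\subsubsection{Individual prices}
Offering customer $i$ the price $t$ earns $u_i(t)=t\,\P{V_i>t}$ in
expectation. Fix a maximizer $p_i$ of $u_i$, and let
\[
  q_i=\P{V_i>p_i},\qquad u^s=\sum_i u_i(p_i).
\]
We call $q_i$ the {\em sale probability}. The quantity $u^s$ is
Myerson's optimal profit.

\subsubsection{A rebate for friends}
An {\em offer} consists of prices $\bar a=(a_1,\dots,a_n)$, all
nonnegative, and a rebate $r\ge0$. Customer $i$ may buy alone for
$a_i$, and any two friends $i,j$ may buy together for $a_i+a_j-r$. Each
customer takes part in at most one purchase. A set $B$ of buyers can
therefore obtain its items for
\[
  \sum_{i\in B}a_i-r\nu(B).
\]
We assume that the set of buyers maximizes the total surplus
\begin{equation}\label{eq:surplus}
  \sum_{i\in B}(V_i-a_i)+r\nu(B).
\end{equation}
Under the conditions below the maximizer is almost surely unique. We
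denote the seller's expected profit by $u^G(\bar a,r)$.

When $G$ is a single edge this is the model of~\cite{mt}, with bundle
price $a_1+a_2-r$. For general $G$, suppose that the customers settle
on pairs and on a split of each pair's bill, and that no customer and
no two friends could do better on their own. Summing these constraints
over the pairs and single customers of any other arrangement shows that
\eqref{eq:surplus} is maximized. Such a settlement always exists when
$G$ is bipartite~\cite{ss}. With odd cycles it may not, and surplus
maximization is then our assumption about how the customers compromise.

\section{Results}
\subsection{Conditions on the valuations}\label{sec:cond}
As in~\cite{mt}, we assume that for some $M,\delta>0$:
\begin{enumerate}
\item The valuations are independent, non-atomic, and lie in $[0,M]$.
\item Each $F_i$ is differentiable on $(0,M)$, and its density
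  satisfies $\delta<f_i<1/\delta$ there.
\end{enumerate}
It follows that $0<p_i<M$, that $0<q_i<1$ and that $u_i'(p_i)=0$.

\subsection{Theorem statements}
\begin{theorem}\label{thm:main}
Assume the conditions in~\ref{sec:cond}, and let $G$ have at least one
edge. If $q_i<3/4$ for all $i$, or if $G$ is bipartite, then
\[
  u^G(\bar p,r)>u^s\qquad\text{for all sufficiently small } r>0.
\]
Moreover, suppose that all customers have the same distribution $F$ and
the same optimal price $p$, with sale probability less than $3/4$. Then
for every $\Delta$ there are $r,c>0$, depending only on $F$, $p$ and
$\Delta$, such that $u^G(\bar p,r)\ge u^s+c|E|$ for every $G$ of maximum
degree at most $\Delta$.
\end{theorem}
For example, if $f_i$ is nonincreasing then
$q_i=p_if_i(p_i)\le F_i(p_i)=1-q_i$. Hence $q_i\le1/2$, and the theorem
applies.

The next theorem shows that the constant $3/4$ cannot be increased,
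even if the seller is allowed other prices and large rebates.
\begin{theorem}\label{thm:sharp}
Let $G$ be a triangle, and let $3/4<q<1$ and $\eps>0$. There is a
distribution satisfying the conditions in~\ref{sec:cond}, with sale
probability within $\eps$ of $q$, such that if all three customers have
this distribution then
\[
  u^G(\bar a,r)<u^s\qquad\text{for all }\bar a\text{ and all } r>0.
\]
\end{theorem}

The gain from a common price and rebate is small when everyone has the
same large number of friends.
\begin{theorem}\label{thm:regular}
Let $G$ be $d$-regular, $d\ge1$, and let the valuations be identically
distributed and satisfy the conditions in~\ref{sec:cond}. If
$a_1=\dots=a_n=a$ and $0\le r\le2a$, then
\[
  u^G(\bar a,r)\le u^s+\frac{11\,n}{\delta\sqrt d}.
\]
\end{theorem}

Finally we state the inequality behind Theorem~\ref{thm:main}. Given
real vertex weights $y=(y_1,\dots,y_n)$, the weight of a matching is
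the sum of the weights of the vertices it covers. Let $W_y(S)$ be the
largest weight of a matching in $G[S]$, the empty matching included.
Thus $W_y=\nu$ when all weights are $1/2$. An {\em $s$-sample} of a set
keeps each element independently with probability $s$, and $S_s$
denotes an $s$-sample of the vertices.
\begin{theorem}\label{thm:matching}
For every finite graph and all real vertex weights $y$, the function
\[
  s\mapsto \frac{\E{W_y(S_s)}}{s}
\]
is nondecreasing on $(0,3/4]$.
\end{theorem}
For a triangle $\E{\nu(S_s)}/s=3s-2s^2$, so the interval cannot be
enlarged.

\section{Proofs}
For a set function $g$ let
\[
  Lg(S)=\sum_{i\in S}\bigl(g(S)-g(S-i)\bigr)-g(S).
\]
The operator $L$ is linear and vanishes on additive functions. By the
Margulis--Russo formula, $s\frac{d}{ds}\E{g(S_s)}$ is the expectation
of $\sum_{i\in S_s}(g(S_s)-g(S_s-i))$. Hence
\begin{equation}\label{eq:russo}
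  \frac{d}{ds}\,\frac{\E{g(S_s)}}{s}=\frac{\E{Lg(S_s)}}{s^2}.
\end{equation}
Theorem~\ref{thm:matching} therefore says that $\E{LW_y(S_s)}\ge0$ for
$s\le3/4$. We prove it last, without using the other three theorems.

We use two classical results~\cite{lp}. Let $\df(S)=|S|-2\nu(S)$, and
let $\odd(S)$ be the number of components of odd size in $G[S]$. Adding
or removing a vertex changes $\df$ by exactly one.
\begin{itemize}
\item {\em Tutte--Berge.}
  $\df(S)=\max_{Q\subseteq S}\,(\odd(S\setminus Q)-|Q|)$. A maximizer
  $Q$ is called a {\em barrier}. If $Q$ is a barrier then, by counting
  uncovered vertices, every maximum matching covers $Q$ and the even
  components of $G[S\setminus Q]$, and has $(|K|-1)/2$ edges inside
  each odd component $K$.
\item {\em Gallai--Edmonds.} Let $D(S)$ be the set of vertices missed
  by some maximum matching of $G[S]$. Let $A(S)$ be the set of other
  vertices of $S$ that have a neighbor in $D(S)$, and let $C(S)$ be the
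  rest of $S$. Every component $K$ of $G[D(S)]$ is {\em
  factor-critical}: $G[K-v]$ has a perfect matching for each $v\in K$.
  Furthermore, $G[C(S)]$ has a perfect matching and $A(S)$ is a barrier.
\end{itemize}

\subsection{Two identities}
\begin{lemma}\label{lem:profit}
For an offer $(\bar a,r)$ let $y_i=r/2-(a_i-V_i)^+$. There are random
variables $t_i\in[a_i-r,a_i]$, with $t_i=a_i$ when $d_i=0$, such that
\[
  u^G(\bar a,r)=\sum_i\E{u_i(t_i)}+\E{LW_y([n])}.
\]
\end{lemma}
\begin{proof}
Let $U(T)$ be the maximum of~\eqref{eq:surplus} over $B\subseteq T$. An
unmatched customer contributes $(V_i-a_i)^+$ at best, and a matched one
contributes $V_i-a_i+r/2=(V_i-a_i)^++y_i$. Hence
$U(T)=\sum_{i\in T}(V_i-a_i)^++W_y(T)$, and so $LU=LW_y$.

Define $t_i$ by writing the maximum of~\eqref{eq:surplus} over sets
$B\ni i$ as $U([n]-i)+V_i-t_i$. Then $t_i$ depends only on the
valuations of the other customers. It lies in $[a_i-r,a_i]$ because
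$0\le\nu(B)-\nu(B-i)\le1$, and it equals $a_i$ if $i$ has no friends.
Almost surely $i$ buys exactly when $V_i>t_i$, and
$U([n])-U([n]-i)=(V_i-t_i)^+$. The buyers $B$ therefore pay
\[
  \sum_{i\in B}V_i-U([n])=\sum_i t_i{\bf 1}_{V_i>t_i}+LU([n]).
\]
Take expectations, using the independence of $t_i$ and $V_i$.
\end{proof}

Given weights $y$ and $\lambda>0$, let $X_\lambda=\{i:y_i>\lambda\}$
and $Y_\lambda=\{i:|y_i|\le\lambda\}$. Let $\rho_\lambda(S)$ be the
least number of vertices of $S\cap X_\lambda$ left uncovered by a
matching of $G[S\cap(X_\lambda\cup Y_\lambda)]$. The next lemma is a
form of the greedy property of Bouchet's matching
delta-matroid~\cite{bouchet}. We include a proof.

\begin{lemma}\label{lem:levels}
$W_y(S)=\sum_{i\in S}y_i^+-\int_0^\infty\rho_\lambda(S)\,d\lambda$.
\end{lemma}
\begin{proof}
Say that a matching $\mu$ of $G[S]$ {\em errs} at $i\in S$ if $y_i>0$
and $i$ is uncovered, or if $y_i<0$ and $i$ is covered. Let
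$e_\lambda(\mu)$ count the errors with $|y_i|>\lambda$. The weight of
$\mu$ is $\sum_{i\in S}y_i^+-\int_0^\infty e_\lambda(\mu)\,d\lambda$.
Deleting an edge that has an endpoint of weight less than $-\lambda$
does not increase $e_\lambda$, so
$\min_\mu e_\lambda(\mu)=\rho_\lambda(S)$.

It remains to show that a matching $\mu$ of maximum weight minimizes
every $e_\lambda$. If $e_\lambda(\mu')<e_\lambda(\mu)$, then switching
$\mu$ along some path component of $\mu\triangle\mu'$ lowers
$e_\lambda$. The switch changes the status of the two ends of the path
and of no other vertex. So at one end it corrects an error with
$|y_i|>\lambda$, and at the other it creates no such error. This
increases the weight, a contradiction.
\end{proof}

\subsection{The seller's profit}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa=3/4$ if all $q_i<3/4$. Otherwise $G$ is bipartite, and we
let $\kappa=1$. In both cases, for any fixed weights $y$ and any
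$\kappa$-sample $S$ of a fixed set of vertices,
\begin{equation}\label{eq:kappa}
  \E{LW_y(S)}\ge0.
\end{equation}
For $\kappa=3/4$ this is Theorem~\ref{thm:matching}. In a bipartite
graph, duality for the assignment problem~\cite{ss} gives numbers
$x_i\ge0$, $i\in S$, whose sum is $W_y(S)$ and which satisfy
$x_i+x_j\ge y_i+y_j$ on the edges of $G[S]$. Then
$W_y(S-i)\le W_y(S)-x_i$, and summing gives $LW_y(S)\ge0$.

Choose $\eta\in(0,1)$ so that
$s_i=\P{V_i>p_i-r}\le\kappa(1-\eta)$ for all $i$ and all small $r$. Let
$y$ be as in Lemma~\ref{lem:profit} for the offer $(\bar p,r)$, and let
$S=\{i:V_i>p_i-r\}$. All weights are at most $r/2$, and those outside
$S$ are at most $-r/2$. Hence $W_y(T)=W_y(T\cap S)$ for every $T$, and
$LW_y([n])=LW_y(S)$.

We generate $S$ and its weights as follows. For each $i$, draw a
valuation from the law of $V_i$ given $V_i>p_i-r$. Independently, put
each $i$ in a set $Z$ with probability $s_i/\kappa\le1-\eta$. Finally,
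let $S$ be a $\kappa$-sample of $Z$.

The quantity $LW_y(S)$ is a sum of contributions from the components of
$G[Z]$. Given $Z$ and the valuations, each contribution has nonnegative
expectation, by~\eqref{eq:kappa}. We keep only the components that
consist of a single edge $ij$. Such a component contributes
$(y_i+y_j)^+$ if $i,j\in S$, and zero otherwise. With probability
$q_iq_j$ both $i$ and $j$ are in $S$ and have weight $r/2$.
Independently, with probability at least $\eta^{d_i+d_j-2}$, none of
their other friends is in $Z$. Therefore
\[
  \E{LW_y([n])}\ge r\sum_{ij\in E}q_iq_j\eta^{d_i+d_j-2}.
\]

Let $\omega_i(r)$ be the maximum of $u_i(p_i)-u_i(t)$ over
$t\in[p_i-r,p_i]$. By Lemma~\ref{lem:profit},
\[
  u^G(\bar p,r)-u^s\ge\sum_{ij\in E}
  \Bigl(r\,q_iq_j\eta^{d_i+d_j-2}-\omega_i(r)-\omega_j(r)\Bigr).
\]
Since $u_i'(p_i)=0$ we have $\omega_i(r)=o(r)$, so every term is
positive for small $r$. In the second part of the theorem every term is
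at least $rq_1^2\eta^{2\Delta-2}-2\omega_1(r)$, which does not depend on
$G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take a sequence of distributions with continuous positive densities on
$[0,2]$, converging weakly to the distribution with mass $q$ at $1$ and
mass $1-q$ at $0$. All limits below are along this sequence. A fixed
price $t\in(0,1)$ earns $tq$ per customer in the limit, and no price
earns more than $\E{V_i}\to q$. Hence $u^s\to3q$. Prices bounded away
from $1$ cannot attain this limit, so the optimal prices tend to $1$
and the sale probabilities tend to $q$.

Suppose that infinitely many of these distributions admit an offer with
$r>0$ and $u^G(\bar a,r)\ge u^s$, and pass to that subsequence. Let $B$
be the set of buyers and $U\ge0$ their surplus. They pay
$\sum_{i\in B}V_i-U$, so
\begin{equation}\label{eq:waste}
  \E{U}+\E{\sum_{i\notin B}V_i}\le\sum_i\E{V_i}-u^s\to0.
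\end{equation}
Now $U\ge(V_i-a_i)^+$ and $U\ge(V_i+V_j-a_i-a_j+r)^+$ for $i\ne j$.
Hence
\begin{equation}\label{eq:liminf}
  \liminf a_i\ge1,\qquad\liminf\,(a_i+a_j-r)\ge2.
\end{equation}

Consider the event that $3/4<V_i<5/4$ and the other two valuations are
below $1/4$. On this event the valuations sum to less than $7/4$.
By~\eqref{eq:liminf}, far along the sequence we then have $|B|\le1$,
and $i$ buys only if $V_i\ge a_i$. By~\eqref{eq:waste}, the probability
that this event occurs and $V_i<a_i$ tends to zero. The condition on
the other two valuations is independent of $V_i$, and its probability
tends to $(1-q)^2>0$. It follows that
$\P{3/4<V_i<5/4,\ V_i<a_i}\to0$, and so $\P{V_i\ge a_i}\to q$. This
forces $a_i\to1$. Then~\eqref{eq:liminf} gives $r\to0$, and hence
$\P{V_i\le a_i-r}\to1-q$.

Thus, with probability tending to one, every $i$ has $V_i\ge a_i$ or
$V_i\le a_i-r$. In that case the weights of Lemma~\ref{lem:profit}
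satisfy $LW_y([3])=rL\nu(S)$, where $S=\{i:V_i\ge a_i\}$. In all cases
$|LW_y([3])|\le2r$, since $0\le W_y\le r$. Now $L\nu(S)$ is $1$ if
$|S|=2$, is $-1$ if $|S|=3$, and is zero otherwise. Therefore
\[
  \frac1r\,\E{LW_y([3])}\to3q^2(1-q)-q^3=q^2(3-4q)<0.
\]
By Lemma~\ref{lem:profit}, eventually
$u^G(\bar a,r)\le u^s+\E{LW_y([3])}<u^s$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Let $\ell=a-r/2\ge0$ be the price per head in a pair. The buyers $B$
pay $\ell|B|+\sigma$, where $\sigma=r(|B|/2-\nu(B))\ge0$. If
$\ell\ge M$ then almost surely nobody buys, so assume $\ell<M$. In this
proof we use the weights $y_i=V_i-\ell$. The customers' surplus is
$U=\sum_{i\in B}y_i-\sigma$. It is at least $W_y([n])$, which they can
obtain by buying in pairs only. By Lemma~\ref{lem:levels},
\begin{equation}\label{eq:Lambda}
  \sum_{i\in B}(\ell-V_i)^++\sigma\ \le\ \sum_iy_i^+-U\ \le\
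  \Lambda:=\int_0^{M-\ell}\rho_\lambda([n])\,d\lambda.
\end{equation}

Fix $\lambda\in(0,M-\ell)$. Write $X=X_\lambda$, $Y=Y_\lambda$,
$T=X\cup Y$ and $\rho=\rho_\lambda([n])$. Let $\alpha=\P{i\in X}$,
$\beta=\P{i\in T}$ and $h=d(\alpha+\beta)/2$. Note that
$\beta-\alpha\ge\delta\lambda$.

Add to $G[T]$ a clique of $n+1$ new vertices, each joined to all of
$Y$. Every matching of the new graph misses at least $\rho$ vertices,
so deleting a barrier $Q$ leaves at least $\rho+|Q|$ components. In
particular $Q$ does not contain the whole clique, and so what remains
of the clique and of $Y$ lies in a single component. With $A=Q\cap T$,
it follows that at least $\rho+|A|-1$ components of $G[T\setminus A]$
are contained in $X$.

At most $|X|/h$ of these have more than $h$ vertices. Let $\deg_T(i)$
and $\deg_X(i)$ count the friends of $i$ in $T$ and in $X$. A component
$K$ with $|K|\le h$ sends at least
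\[
  \sum_{i\in K}\bigl(\deg_T(i)-|K|+1\bigr)
  \ge h-\sum_{i\in K}(h-\deg_T(i))^+
\]
edges to $A$, since $|K|(h+1-|K|)\ge h$. On the other hand, $A$
receives at most $h|A|+\sum_{j\in T}(\deg_X(j)-h)^+$ edges from $X$.
Comparing the two counts gives
\[
  h\rho\le h+|X|+\sum_{i\in X}(h-\deg_T(i))^+
  +\sum_{j\in T}(\deg_X(j)-h)^+.
\]
The two degrees of a vertex are binomial, with means
$d\beta\ge h+d\delta\lambda/2$ and $d\alpha\le h-d\delta\lambda/2$, and
they are independent of its own valuation. By Hoeffding's inequality,
each positive part has expectation at most
$\int_{d\delta\lambda/2}^\infty e^{-2x^2/d}\,dx
\le\sqrt d\,e^{-d\delta^2\lambda^2/2}$. Hence
\[
  \E{\rho}\le\frac{2n}{d}+\frac{2n}{\sqrt d}\,e^{-d\delta^2\lambda^2/2},
  \qquad\text{and so}\qquad
  \E{\Lambda}\le\Bigl(2M+\frac3\delta\Bigr)\frac nd\le\frac{5n}{\delta d},
\]
where we used $\delta M\le1$.

Let $\eps=M/\sqrt d$. By~\eqref{eq:Lambda}, at most $\Lambda/\eps$
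buyers have $V_i\le\ell-\eps$, and $\sigma\le\Lambda$. Also
$\ell\,\P{V_i>\ell-\eps}\le u_i(p_i)+\eps$. Therefore
\[
  u^G(\bar a,r)\le u^s+n\eps+(M/\eps+1)\,\E{\Lambda}
  \le u^s+\frac{11\,n}{\delta\sqrt d}.\qedhere
\]
\end{proof}

\subsection{The matching inequality}
We begin with unweighted matchings. Removing $i$ from $S$ lowers $\nu$
exactly when $i\in A(S)\cup C(S)$. By the Gallai--Edmonds theorem,
$2\nu(S)=|C(S)|+2|A(S)|+\sum_K(|K|-1)$, where $K$ ranges over the
components of $G[D(S)]$. Hence
\begin{equation}\label{eq:GE}
  2L\nu(S)=|C(S)|-\sum_K(|K|-1).
\end{equation}
We will compare the two terms one vertex at a time.

Fix a vertex $z$, number the other vertices $1,\dots,n-1$, and consider
only sets that contain $z$. Call $S$ {\em white} if $z\in C(S)$ and
{\em black} if $z\in D(S)$. The remaining sets have no color. For a
black set $S$, let $K(S)$ be the component of $z$ in $G[D(S)]$, and let
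\[
  S^\circ=(S\setminus K(S))+z.
\]
For $v\ne z$, let $S\oplus v$ be the symmetric difference of $S$ and
$\{v\}$. We say that the sets $S$ and $S\oplus v$ are {\em adjacent}.

\begin{lemma}\label{lem:flip}
Let $S$ be black, and let $K=K(S)$.
\begin{enumerate}
\item[(a)] If $v\in K-z$ then $S-v$ is white.
\item[(b)] If $v\notin K$ then $S\oplus v$ is either white, or black
  with $K(S\oplus v)=K$.
\item[(c)] $S^\circ$ is black, and $K(S^\circ)=\{z\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $A,C,D$ for $A(S),C(S),D(S)$.

(a) We have $\df(S-v)=\df(S)-1$, and all components of $G[K-v]$ are
even. So $A$ is a barrier of $S-v$, and every maximum matching of
$G[S-v]$ covers $A\cup(K-v)$. This set contains $z$ and all of its
neighbors in $S-v$. Hence $z\in C(S-v)$.

(b) Let $T=S\oplus v$. We find a barrier $Q$ of $T$ such that $K$ is a
component of $G[T\setminus Q]$.
\begin{enumerate}
\item If $v\in D\setminus K$, take $Q=A$.
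\item If $v\notin S$ has a neighbor in $D$, take $Q=A+v$.
\item If $v\in A$, take $Q=A-v$.
\item If $v\in C$, or if $v\notin S$ has no neighbor in $D$, take
  $Q=A$. Here $C\oplus v$ has odd size and no edges to $D$, so it
  contains an odd component.
\end{enumerate}
In the first two cases $\odd(T\setminus Q)-|Q|\ge\df(S)-1=\df(T)$. In
the last two, $\odd(T\setminus Q)-|Q|\ge\df(S)+1\ge\df(T)$. So $Q$ is a
barrier, and in particular it is disjoint from $D(T)$.

If $K$ is also disjoint from $D(T)$, then $T$ is white. Otherwise some
maximum matching of $G[T]$ misses a vertex of $K$ and matches the rest
of $K$ internally. Since $K$ is factor-critical, this matching can be
rearranged to miss any vertex of $K$. So $K\subseteq D(T)$, and $K$ is
a component of $G[D(T)]$ because its outside neighbors in $T$ lie in $Q$.

(c) A maximum matching of $G[S]$ that misses $z$ matches $K-z$
internally. Deleting these edges leaves a matching of $G[S^\circ]$ that
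misses $\df(S)=\odd(S^\circ\setminus A)-|A|$ vertices, including $z$.
So this matching is maximum and $A$ is a barrier of $S^\circ$. Thus
$z\in D(S^\circ)$, while its neighbors in $S^\circ$, which all lie in
$A$, are not in $D(S^\circ)$.
\end{proof}

We now pair black sets with white sets one coordinate at a time, as is
done with element matchings in discrete Morse theory~\cite{jonsson}.
For $R\subseteq\{1,\dots,n-1\}$, the process $\Pi(R)$ starts with all
sets {\em free} and has steps $j=1,\dots,n-1$. If $j\notin R$, step $j$
does nothing. If $j\in R$, it pairs $S$ with $S\oplus j$ whenever both
are free, one is black and the other is white. Paired sets are no
longer free.

\begin{lemma}\label{lem:pairing}
Before and after every step of $\Pi(R)$, each free black set $S$ has
the following properties.
\begin{enumerate}
\item[(i)] If $S'$ is a free black set with $K(S')\ne K(S)$, then every
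  set adjacent to both $S$ and $S'$ is white and free.
\item[(ii)] For every $v\in K(S)-z$, the set $S-v$ is white and free.
\item[(iii)] The set $S^\circ$ is black and free.
\end{enumerate}
In particular, $\Pi(R)$ pairs every black set $S$ for which $K(S)$
meets $R$.
\end{lemma}
\begin{proof}
The colors follow from Lemma~\ref{lem:flip}, and the last sentence
follows from (ii). Initially all sets are free. We use induction on the
steps, together with the following observation.
\begin{quote}
$(*)$ Suppose that (i) holds before step $j$, and that the black set
$S$ is still free after step $j$. If a white set $T$ adjacent to $S$ is
paired at step $j$, then $K(T\oplus j)=K(S)$.
\end{quote}
Indeed, $S\oplus j$ is adjacent to both $S$ and $T\oplus j$, which are
black and free before step $j$. If $K(T\oplus j)\ne K(S)$ then
$S\oplus j$ is white and free by (i), and $S$ is paired at step $j$.

Suppose now that (i)--(iii) hold at all times before step $j$, and that
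$S$ is black and free after step $j$. Write $K=K(S)$.

For (i), let $S'$ also be free after step $j$. If a set $T$ adjacent to
both were paired at step $j$, then $(*)$ would give
$K(S)=K(T\oplus j)=K(S')$.

For (ii), if $S-v$ were paired at step $j$, then by $(*)$ its partner
would contain $v$. The partner would then be $S$, which is free.

For (iii), suppose that $S^\circ$ is paired at step $j$. Then $j\in R$,
and $S^\circ\oplus j$ is white and was free until step $j$. By (ii),
$j\notin K$, since otherwise $S$ would be paired at this step. The set
$T=S\oplus j$ is white: if not, it would be black with $K(T)=K$, and
$T^\circ=S^\circ\oplus j$ would be black. As $S$ is not paired at step
$j$, the set $T$ must have been paired at an earlier step $i$. By $(*)$
we have $K(T\oplus i)=K$. Both $T$ and $T\oplus i$ contain $K$, so
$i\notin K$. By (iii), applied to $T\oplus i$ before step $i$, the set
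\[
  (T\oplus i)^\circ=(S^\circ\oplus j)\oplus i
\]
was black and free at that time. It was therefore paired with
$S^\circ\oplus j$ at step $i$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:root}
Let $S$ consist of $z$ and a $3/4$-sample of the other vertices. Let
$\mathcal B_k$ be the event that $S$ is black and $|K(S)|=k$. Then
\[
  \P{S\text{ is white}}\ge\sum_{k\text{ odd}}
  \Bigl(1-\frac1k\Bigr)\P{\mathcal B_k}.
\]
\end{lemma}
\begin{proof}
Let $R$ be a $1/2$-sample of $\{1,\dots,n-1\}$, and obtain $S$ from the
whole vertex set by deleting a $1/2$-sample of $R$. Then $S$ has the
required law. Given $S$, the vertices of $S-z$ belong to $R$
independently with probability $1/3$. Given $R$, the set $S$ is uniform
on the family $\mathcal F_R$ of sets that contain all vertices outside
$R$. This family is closed under the pairing of $\Pi(R)$. Writing
``paired'' for the event that $\Pi(R)$ pairs $S$, we get
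\begin{equation}\label{eq:white}
  \P{S\text{ is white}}\ge\sum_{k\text{ odd}}
  \P{\mathcal B_k,\text{ paired}}.
\end{equation}

{\em Components of size at least five.} By Lemma~\ref{lem:pairing},
\begin{equation}\label{eq:five}
  \P{\mathcal B_k,\text{ paired}}
  \ge\bigl(1-(2/3)^{k-1}\bigr)\P{\mathcal B_k}
  \ge(1-1/k)\,\P{\mathcal B_k}\qquad(k\ge5),
\end{equation}
since $k(2/3)^{k-1}$ equals $80/81$ at $k=5$ and decreases afterwards.

{\em Components of size three.} The same argument gives $5/9$, where we
need $2/3$. The missing $1/9$ will come from the term $k=1$
in~\eqref{eq:white}.

Let $K(S)=\{z,v,w\}$ with $v<w$. Call $S$ {\em late} if it is free just
before step $w$ of the process $\Pi(R-v)$. For a given $S$, this does
not depend on whether $v$ and $w$ belong to $R$. If $S$ is not late
then $\Pi(R)$ pairs it: by definition if $v\notin R$, and by
Lemma~\ref{lem:pairing} if $v\in R$. If $S$ is late, it is paired
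whenever $R$ meets $\{v,w\}$. Hence
\begin{equation}\label{eq:three}
  \P{\mathcal B_3,\text{ paired}}\ge\P{\mathcal B_3,\text{ not late}}
  +\frac59\,\P{\mathcal B_3,\text{ late}}.
\end{equation}

Now fix $R$, and consider the late sets $S\in\mathcal F_R$ for which
both $v$ and $w$ are in $R$. For these $S^\circ\in\mathcal F_R$. The
processes $\Pi(R)$ and $\Pi(R-v)$ agree before step $v$, so $S$ is free
just before step $v$ of $\Pi(R)$. By (ii) and (iii), the white set
$S-w=S^\circ+v$ and the black set $S^\circ$ are also free then. Hence
$\Pi(R)$ pairs $S^\circ$ exactly at step $v$.

We claim that $S\mapsto S^\circ$ is injective on these sets. The step
at which $S^\circ$ is paired determines $v$. So two sets with the same
image have the form $S=S^\circ+v+w$ and $S'=S^\circ+v+w'$, with
$v<w<w'$. Both are late, so both are free just before step $w$ of
$\Pi(R-v)$. Since $K(S)\ne K(S')$, property (i) shows that
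$S'+w=S+w'$ is white and free at that time. As $w\in R-v$, the set $S'$
is paired at step $w$ of $\Pi(R-v)$. This contradicts its being late,
and proves the claim.

Each image is a paired black set with component $\{z\}$. Averaging over
$R$,
\begin{equation}\label{eq:one}
  \P{\mathcal B_1,\text{ paired}}
  \ge\P{\mathcal B_3,\text{ late},\ v,w\in R}
  =\frac19\,\P{\mathcal B_3,\text{ late}}.
\end{equation}
The right sides of~\eqref{eq:three} and~\eqref{eq:one} add up to at
least $\frac23\P{\mathcal B_3}$. Together with~\eqref{eq:white}
and~\eqref{eq:five}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matching}]
Multiply the inequality of Lemma~\ref{lem:root} by $3/4$, the
probability that $z$ is sampled, and sum over $z$. For $S=S_{3/4}$ this
gives $\E{|C(S)|}\ge\E{\sum_K(|K|-1)}$. By~\eqref{eq:GE},
$\E{L\nu(S_{3/4})}\ge0$ in every graph. For $s<3/4$, an $s$-sample is a
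$3/4$-sample of a $(4s/3)$-sample. Conditioning on the latter gives
$\E{L\nu(S_s)}\ge0$. By~\eqref{eq:russo}, in every graph
\begin{equation}\label{eq:def}
  \E{\df(S_s)}/s\quad\text{is nonincreasing on }(0,3/4].
\end{equation}

We turn to general weights. The ratio $\E{\sum_{i\in S_s}y_i^+}/s$ is
constant. By Lemma~\ref{lem:levels} it therefore suffices to show that
$\E{\rho_\lambda(S_s)}/s$ is nonincreasing on $(0,3/4]$ for each
$\lambda>0$.

Form a graph from $m$ disjoint copies of $G[X_\lambda\cup Y_\lambda]$
and a clique of $N$ new vertices, each joined to all copies of the
vertices of $Y_\lambda$. For a sample of this graph, let $\Sigma$ be
the sum of the values of $\rho_\lambda$ on the $m$ copies. The sample
satisfies $\Sigma\le\df\le mn+1$, where the lower bound holds because
the vertices of $X_\lambda$ have no neighbors in the clique. If at
least $mn$ vertices of the clique are sampled, then $\df\le\Sigma+1$.
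To see this, take a matching attaining $\rho_\lambda$ in each copy,
match the uncovered vertices of $Y_\lambda$ into the clique, and match
all but at most one of the remaining clique vertices to each other.

Apply~\eqref{eq:def} to this graph and let $N\to\infty$. For
$0<s<s'\le3/4$ we obtain
\[
  \frac{m\,\E{\rho_\lambda(S_{s'})}}{s'}
  \le\frac{m\,\E{\rho_\lambda(S_s)}+1}{s}.
\]
Dividing by $m$ and letting $m\to\infty$ completes the proof.
\end{proof}

\section{Conclusion}
In our model, a seller whose optimal prices turn away more than a
quarter of the customers can profit from trust between friends without
naming the pairs, and the fraction one quarter cannot be reduced. We
mention three questions that remain open.

\subsection{Larger groups}
The analogue of Theorem~\ref{thm:matching} fails for groups of a large
size $k$, at every sampling rate. If any $k$ customers may buy
together, the number of groups is $g(S)=\lfloor|S|/k\rfloor$. Here
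$Lg(S)=-1$ for $k<|S|<2k$, and $|Lg(S)|\le|S|$ always. With
$n=\lfloor3k/(2s)\rfloor$, the Chernoff and Cauchy--Schwarz inequalities
give $\E{Lg(S_s)}\to-1$ as $k\to\infty$, uniformly in $s$. Is there a
positive threshold for arbitrary families of trusting triples?

\subsection{Friendships of different strengths}
If buying together is more costly for some pairs than for others, then
the weights belong to the edges rather than to the vertices. Our proof
uses vertex weights through Lemma~\ref{lem:levels}. Does
Theorem~\ref{thm:matching} hold for arbitrary edge weights, with the
same constant?

\subsection{Many friends}
Theorem~\ref{thm:regular} is in the spirit of the approximate law of
one price for large random assignment markets~\cite{hr,kss}. We do not
know whether its rate is optimal. Can $1/\sqrt d$ be replaced by $1/d$?

\end{document}
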